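# Rapid Convergence without Concentration: A Local Lemma for Discrete Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

General spectral gap bounds for samplers on unimodal discrete targets assume that every state except the mode has a neighbor that is $R$ times more probable, where $R$ exceeds the number $p$ of available moves. Such targets concentrate on one state. We show that $p$ can be replaced by a function of the number $D$ of moves that interact with a given move. Our main result assumes nothing about the shape of the target: if $R\ge162D^2$, the variance of any function within the basins of steepest ascent is at most a universal constant times its Dirichlet form. Consequently, unimodal targets have a spectral gap of optimal order, even when the mode has exponentially small probability. A target with $M$ local modes has at most $M$ slow eigenvalues, and these agree within a factor $O(p)$ with those of a chain on the modes. On the hypercube, $R\ge432D$ suffices when improving moves lead toward the mode, and no polynomial-time sampler can improve the order of this threshold unless NP = RP. For general moves, no linear threshold suffices.

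## 1 Introduction

Much of the convergence theory for Markov chain Monte Carlo (MCMC) in Bayesian model selection rests on a unimodal condition: each model other than the best one has a neighbor whose posterior probability is at least $R$ times larger. Yang et al. (2016) used this condition for variable selection, and Zhou and Chang (2023) used it for structure learning. Zhou and Smith (2022) proposed it as a discrete counterpart of log-concavity. They derived spectral gap bounds for random walk Metropolis–Hastings (RWMH) and for informed importance tempering (IIT). Chang and Zhou (2024) treated informed Metropolis–Hastings samplers in the same framework.

These results need $R$ to exceed the neighborhood size $p$. The best model then has posterior probability at least $1-p/R$, so the theory applies mainly where optimization could replace sampling. It excludes even $p$ independent coins with a fixed bias. The requirement comes from a union bound over the $p^k$ ways of moving $k$ steps downhill.

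In this article, we prove a bound that improves on this union bound in the way the Lovász local lemma does. Suppose each move interacts strongly with at most $D$ moves. Then a ratio $R$ of order $D^2$ suffices, however large $p$ is. The target may now have entropy proportional to $p$, and its mode may be exponentially unlikely.

The argument does not need unimodality. Partition the state space according to where steepest ascent ends. We prove a Poincaré inequality conditional on this partition, with a universal constant and no upper bound on the strength of the interactions. It follows that every slowly relaxing function is nearly a function of the local mode. In particular, if greedy search cannot get stuck, then neither can the samplers.

Section 2 gives the setting and Section 3 states the results. Section 4 applies them to permutations and variable selection, and Section 5 discusses the literature. Proofs are in the supplement.

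## 2 Samplers with Local Moves

### 2.1 Notation and Problem Setup

Let $\pi$ be a positive probability distribution on a finite set $\mathcal X$. Let $\mathcal A$ be a set of $p$ *moves*. Each move $a$ is an involution of $\mathcal X$, written $x\mapsto xa$, and may fix states at which it does not apply. We assume that the moves connect $\mathcal X$ and that $xa=xb\ne x$ implies $a=b$. Define
$$\mathcal N(x)=\{xa:a\in\mathcal A\}\setminus\{x\},\qquad r_a(x)=\frac{\pi(xa)}{\pi(x)}.$$

**Assumption 1.** There are a number $D$, a reflexive symmetric relation $\sim$ on $\mathcal A$, and *scores* $g_a:\mathcal X\to[0,\infty)$ with $g_a\le r_a$, such that the following hold.

1. Each move is related to at most $D$ moves, itself included.
2. If $a\not\sim b$, then $xab=xba$ and $g_a(xb)=g_a(x)$ for all $x$.
3. For each $a$ we have $\sum_{b\not\sim a}J_{ab}\le D$, where
$$J_{ab}=1\wedge\max_x|\log r_a(xb)-\log r_a(x)|.$$

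**Remark 1.** The basic case is $g_a=r_a$, which we call *exactly local*. Condition 3 is then automatic. The general form permits weak interactions between all pairs of moves, with $g_a$ a lower bound on $r_a$ that ignores them.

**Example 1.** Let $\mathcal X=\{0,1\}^p$, with coordinate flips as moves. Every positive Markov random field on a graph of maximum degree $\Delta$ is exactly local with $D=\Delta+1$.

Fix $R>1$. A move $a$ is *steep* at $x$ if $g_a(x)\ge R$. A *mode* is a state with no steep move. *Steepest ascent* repeatedly applies the steep move with the largest score, breaking ties by a fixed order on $\mathcal A$. Since $\pi$ increases at each step, it ends at a mode $m(x)$. The *basin* of a mode $m$ is $\mathcal X_m=\{x:m(x)=m\}$.

### 2.2 Measuring Rates of Convergence

RWMH draws a uniform move $a$ and accepts it with probability $1\wedge r_a(x)$. Denote its transition matrix by $P$.

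IIT uses a non-decreasing balancing function $h$, meaning that $h>0$ and $h(u)=u\,h(1/u)$ (Zanella, 2020). It jumps from $x$ to $y\in\mathcal N(x)$ with probability $h(\pi(y)/\pi(x))/Z_h(x)$, where $Z_h(x)$ normalizes, and gives $x$ the weight $1/Z_h(x)$. The associated rate matrix is
$$Q_h(x,y)=\frac{h(\pi(y)/\pi(x))}{\mathbb E_\pi[Z_h]},\qquad y\in\mathcal N(x).$$

We write $0=\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $I-P$ or of $-Q_h$, and $\mathrm{Gap}=\lambda_2$. The IIT estimator of $\mathbb E_\pi[f]$ has asymptotic variance at most $2\mathrm{Var}_\pi(f)/\mathrm{Gap}(Q_h)$ (Zhou and Smith, 2022, Lemma 2).

Both samplers are controlled by the Dirichlet form of the steep moves,
$$\mathcal E_R(f)=\sum_x\pi(x)\sum_{a\text{ steep at }x}\{f(x)-f(xa)\}^2 .$$
An edge is steep in at most one direction. Hence the Dirichlet forms of $P$ and $Q_h$ satisfy
$$\mathcal E_P(f)\ge\frac{\mathcal E_R(f)}{p},\qquad \mathcal E_{Q_h}(f)\ge\frac{h(R)}{\mathbb E_\pi[Z_h]}\,\mathcal E_R(f).\tag{1}$$

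## 3 Spectral Gap Bounds

### 3.1 A Poincaré Inequality for Basins

**Theorem 1.** *Suppose Assumption 1 holds and $R\ge162D^2$. Then for every $f:\mathcal X\to\mathbb R$,*
$$\kappa\sum_m\pi(\mathcal X_m)\,\mathrm{Var}_\pi(f\mid\mathcal X_m)\le\mathcal E_R(f),\qquad\text{where }\ \kappa=\Big(1-\frac{9D}{\sqrt R}\Big)^3>\frac1{40}.$$

**Remark 2.** The constant does not depend on $p$, the number of modes or the lengths of the ascents. It is asymptotically sharp as $R/D^2\to\infty$, since for independent coins with odds $R$ the best constant is $1+1/R$. The inequality concerns all basins together. It is not a statement about the chain restricted to one basin.

The proof splits the ascent from each state into clusters of interacting moves. A known argument bounds the variance by the cost of executing one whole cluster at a time. The difficulty is to pass from clusters to single moves. In the natural order, the first few moves may lie anywhere in a large cluster, so exponentially many states can be routed through one edge. We reorder the moves, starting from a longest chain of dependent ones. The first $t$ moves can then be recovered from the next move and one of at most $(81D^2)^t$ descriptions, whatever the size of the cluster.

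### 3.2 Results for Unimodal Targets

In variable selection, the improving move typically adds a missing variable or removes a wrong one. This additional structure gives a better threshold.

**Assumption 2.** The space is $\{0,1\}^p$ and the moves are coordinate flips. There is a state $x^*$ such that every $x\ne x^*$ has a steep flip in a coordinate where $x$ and $x^*$ differ.

**Theorem 2.** *Suppose Assumption 1 holds, together with one of the following.*

*(a) There is exactly one mode and $R\ge162D^2$. In this case let $\kappa$ be as in Theorem 1.*

*(b) Assumption 2 holds and $R\ge432D$. In this case let $\kappa=1/17$.*

*Then $\kappa\,\mathrm{Var}_\pi(f)\le\mathcal E_R(f)$ for all $f$. In particular,*
$$\mathrm{Gap}(P)\ge\frac{\kappa}{p},\qquad \mathrm{Gap}(Q_h)\ge\kappa\,\frac{h(R)}{\mathbb E_\pi[Z_h]}.$$

**Remark 3.** The second bound has the form of Theorem 1 of Zhou and Smith (2022), which requires $R>p$. Here $R$ can be a constant when $D$ is bounded. Every positive distribution on the hypercube is exactly local with $D=p$, so part (b) also recovers the order of their threshold under Assumption 2. The first bound has optimal order, because testing $f(x)=x_1$ gives $\mathrm{Gap}(P)\le2/p$ on the hypercube.

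### 3.3 Results for Multimodal Targets

Let $M$ be the number of modes. Define a reversible chain on the modes by
$$\bar P(m,m')=\frac1{\pi(\mathcal X_m)}\sum_{x\in\mathcal X_m}\sum_{y\in\mathcal X_{m'}}\pi(x)P(x,y).$$

**Theorem 3.** *Under the conditions of Theorem 1, if $M<|\mathcal X|$, then*
$$\lambda_{M+1}(P)\ge\frac\kappa p,\qquad\lambda_{M+1}(Q_h)\ge\kappa\,\frac{h(R)}{\mathbb E_\pi[Z_h]}.$$
*Moreover, for every $k\le M$,*
$$\frac{\kappa}{12p}\,\lambda_k(\bar P)\le\lambda_k(P)\le\lambda_k(\bar P).$$

The modes need not have comparable probabilities, carry appreciable mass or be adjacent to one another. The constants do not depend on $M$, which may be exponentially large. Thus RWMH has polynomial relaxation time if and only if $\bar P$ does.

**Example 1 (continued).** Let $\pi\propto e^{-\beta V}$ be a Markov random field with integer-valued energy $V$, such as a spin glass with couplings $\pm1$. Take $R=e^\beta$, so that the modes are the local minima of $V$. If $\beta\ge\log\{162(\Delta+1)^2\}$, then the number of eigenvalues of $I-P$ below $1/(40p)$ is at most the number of local minima. The required temperature does not depend on $p$.

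### 3.4 Lower Bounds on the Threshold

**Theorem 4.**

*(a) Fix an integer $D$ and a rational $R$ with $1<R<(D-3)/4$. Unless NP = RP, no algorithm samples every exactly local target satisfying Assumption 2 to total variation error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*(b) For all $C,\varepsilon>0$ there is an exactly local target with one mode and $R\ge CD$ such that $\mathrm{Gap}(P)\le\varepsilon/p$.*

Part (a) follows from the known hardness of the hard-core model. Together with Theorem 2(b), it places the threshold for efficient sampling under Assumption 2 at $R=\Theta(D)$. Part (b) shows that Theorems 1 and 2(a) need a superlinear function of $D$. We do not know whether $D^2$ is the smallest one.

## 4 Examples

### 4.1 Permutations

Let $\mathcal X$ be the set of orderings $\tau$ of $p+1$ items, with adjacent transpositions as moves. For an arbitrary positive function $\phi$, let
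$$\pi(\tau)\propto\prod_k\phi\big(\tau_k,\{\tau_1,\dots,\tau_{k-1}\}\big).$$
This class contains the posteriors of order-based structure learning (Friedman and Koller, 2003) and the weighted permutations of Zanella (2020).

The ratio for exchanging positions $i$ and $i+1$ depends only on $\tau_i$, $\tau_{i+1}$ and the set of earlier items. A disjoint adjacent transposition changes none of these. So the target is exactly local with $D=3$ for every data set, and Theorems 1, 2(a) and 3 apply with $R=1458$.

The class also contains the biased permutations $\pi(\tau)\propto\prod_{i<j}q_{\tau_i\tau_j}$. If $q_{ij}/q_{ji}\ge1458$ for all $i<j$, the sorted order is the only mode, and the gap is $\Omega(1/p)$. Gheissari et al. (2025) prove $\Theta(p^2)$ mixing of the heat-bath chain for any fixed bias, which gives a gap $\Omega(1/p^2)$. The bound $\Omega(1/p)$ of Greaves and Zhu, described in their Section 1.1, also allows any fixed bias but requires monotone $q_{ij}$. For large bias, Theorem 2 removes that requirement.

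### 4.2 Variable Selection

Consider linear regression with design matrix $L$, response $Y$ and unit noise variance. Variables are included independently with a common prior probability, and included coefficients have independent $N(0,\sigma^2)$ priors. The posterior is
$$\pi(x)\propto c^{|x|}\det(A_x)^{-1/2}\exp\big(\tfrac12z_x^\top A_x^{-1}z_x\big),$$
where $A=L^\top L+\sigma^{-2}I$, $z=L^\top Y$, and subscripts denote restriction to the selected variables. After rescaling $A$, $z$ and $c$, we may assume $I\preceq A\preceq KI$.

**Proposition 1.** *Suppose $A_{ij}=0$ whenever $|i-j|>B$. Then Assumption 1 holds for addition and deletion moves with $g_a\ge r_a/e$ and $D\le C\log(2+\|z\|_\infty)$, where $C$ depends only on $K$ and $B$.*

Suppose every incorrect model can be improved by a factor $432eD$ by correcting one variable. Theorem 2(b) then gives $\mathrm{Gap}(P)\ge1/(17p)$. For these designs, the required posterior ratio falls from order $p$ to order $\log(2+\|z\|_\infty)$.

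## 5 Discussion

### 5.1 Other Related Works

Lemma 1 adapts the birth-and-death dynamics for polymer models of Fernández et al. (2001) and Chen et al. (2021). The latter authors also compare this dynamics with single-site updates. Their comparison concerns a chain restricted to configurations with logarithmic clusters, and its polynomial exponent depends on the model. Galanis and Štefankovič (2026) obtain weak Poincaré inequalities with nearly optimal constants within the phases of particular models. Our reordering handles clusters of every size, which gives a full Poincaré inequality for the unrestricted chain.

Words modulo commutation are the heaps of Viennot (1986). Counting the runs of a recursive procedure by a short record is taken from the algorithmic local lemma (Moser, 2009; Moser and Tardos, 2010). Lemma 2 is a form of the path method (Sinclair, 1992). A quadratic bias condition also appears in Greenberg et al. (2009), for monotone surfaces.

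The partition into basins goes back to Stillinger and Weber (1982). Links between local minima and small eigenvalues are classical in metastability theory (Bovier et al., 2002), and Menz and Schlichting (2014) prove Poincaré inequalities on the basins of a diffusion. Those results assume a separation of time scales, or let the temperature vanish in a fixed dimension. We know of no earlier result that holds for arbitrary local targets at a dimension-free temperature.

### 5.2 Consequences for IIT in Practice

Take $h(u)=1\wedge u$, and let $U(x)$ count the neighbors of $x$ that are at least as probable as $x$. Then $\mathbb E_\pi[Z_h]\le2\mathbb E_\pi[U]$, so Theorem 2 bounds the relaxation time of IIT by $2\mathbb E_\pi[U]/\kappa$.

For an exactly local target, a jump changes at most $D$ proposal weights. If each ratio costs $O(1)$ to evaluate and the weights are kept in a binary tree, an iteration costs $O(D\log p)$. One relaxation time therefore costs $O(D\,\mathbb E_\pi[U]\log p)$, against order $p$ for RWMH. For independent coordinates, $U(x)$ is the Hamming distance to the mode. So the advantage of IIT can persist when a typical sample differs from the mode in many coordinates.

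### 5.3 Concluding Remarks

The numerical constants have not been optimized, and the best dependence on $D$ in Theorem 1 remains open. Assumption 1 is a real restriction: dense designs and unrestricted swap moves can make $D$ large. Theorem 4(a) shows that some restriction on the interactions is unavoidable.

# Supplementary Material

Sections A and B develop the tools. Section C proves the results stated in the main text.

## A Ascents and Polymers

A *word* $u=a_1\cdots a_k$ is a sequence of moves, called its *letters*, and $|u|=k$. We write $xu$ for the result of applying the letters to $x$ in order, and $u^{-1}$ for the reversed word. The word is an *ascent from $x$* if each $a_i$ is steep at $xa_1\cdots a_{i-1}$. In that case $\pi(x)\le R^{-k}\pi(xu)$.

For positions $i,j$ of $u$, write $i\to j$ if $i<j$ and $a_i\sim a_j$. A *chain* is a nonempty sequence of positions $s_1\to\cdots\to s_H$. A *reordering* of $u$ lists its letters so that position $i$ precedes position $j$ whenever $i\to j$. Every reordering can be reached by exchanges of adjacent unrelated letters. Condition 2 of Assumption 1 therefore gives two facts.

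**(F1)** A reordering of an ascent from $x$ is an ascent from $x$ with the same endpoint.

**(F2)** If no letter of $v$ is related to a letter of $u$, then $u$ is an ascent from $x$ if and only if it is an ascent from $xv$.

Write $a\approx b$ if $a\sim c\sim b$ for some $c$. Below, $\simeq$ denotes either $\sim$, in which case $D'=D$, or $\approx$, in which case $D'=D^2$. Each move is $\simeq$-related to at most $D'$ moves.

Fix a state $m$ and a finite set of nonempty words, called *polymers*, such that each polymer $\gamma$ is an ascent from $m\gamma^{-1}$. Two polymers are *compatible* if no letter of one is $\simeq$-related to a letter of the other. A *family* is a set $\Gamma$ of pairwise compatible polymers. Define
$$x_\Gamma=m\prod_{\gamma\in\Gamma}\gamma^{-1},\qquad\mu(\Gamma)\propto\pi(x_\Gamma).$$
The factors commute. By (F2), each $\gamma\in\Gamma$ is an ascent from $x_\Gamma$ to $x_{\Gamma-\gamma}$.

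**Lemma 1.** *Let $n_b(\gamma)$ count the occurrences of the letter $b$ in $\gamma$, and put*
$$\theta=2D'\max_b\sum_\gamma n_b(\gamma)\,|\gamma|\,R^{-|\gamma|}.$$
*Then every function $F$ of families satisfies*
$$(1-\theta)\,\mathrm{Var}_\mu(F)\le\mathbb E_\mu\sum_{\gamma\in\Gamma}\{F(\Gamma)-F(\Gamma-\gamma)\}^2.$$

*Proof.* Assume there is at least one polymer. Let $w_\delta(\Gamma)=\mu(\Gamma+\delta)/\mu(\Gamma)$ if $\delta$ is compatible with every member of $\Gamma$, and $w_\delta(\Gamma)=0$ otherwise. Then $w_\delta\le R^{-|\delta|}$. Let $\mathcal L$ generate the chain that adds $\delta$ at rate $w_\delta(\Gamma)$ and deletes each present polymer at rate one. This chain is irreducible and reversible for $\mu$, and its Dirichlet form is the right-hand side above. It suffices to show that its spectral gap $\lambda$ is at least $1-\theta$.

Set $\bar J_{ab}=1$ if $a\simeq b$ and $\bar J_{ab}=J_{ab}$ otherwise. This matrix is symmetric, because unrelated moves commute. Its row sums are at most $D'+D\le2D'$. If $\Gamma+\gamma$ is a family with $\gamma\notin\Gamma$, then
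$$|w_\delta(\Gamma+\gamma)-w_\delta(\Gamma)|\le R^{-|\delta|}\sum_{a\in\gamma}\sum_{b\in\delta}\bar J_{ab},\tag{2}$$
where letters are counted with multiplicity.

Indeed, (2) is immediate if some term $\bar J_{ab}$ equals one or if both rates vanish. Otherwise both rates are positive. Each logarithm is a sum of terms $\log r_b(y)$ along $\delta^{-1}$, and adding $\gamma$ replaces each $y$ by $y\gamma^{-1}$. So the logarithms differ by at most the double sum, and (2) follows from $|e^s-e^t|\le(e^s\vee e^t)|s-t|$. Summing (2) gives
$$\sum_\delta|\delta|\,|w_\delta(\Gamma+\gamma)-w_\delta(\Gamma)|\le\theta|\gamma|.\tag{3}$$

Take a nonconstant $F$ with $\mathcal LF=-\lambda F$, and write $\partial_\gamma F(\Gamma)=F(\Gamma+\gamma)-F(\Gamma)$. Scale $F$ so that $|\partial_\delta F|\le|\delta|$ wherever it is defined and $\partial_\gamma F(\Gamma)=|\gamma|$ for some pair $(\Gamma,\gamma)$. We bound the contributions to $\mathcal LF(\Gamma+\gamma)-\mathcal LF(\Gamma)$.

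- Deleting $\gamma$ contributes $-|\gamma|$.
- Deleting $\delta\in\Gamma$ contributes $\partial_\gamma F(\Gamma-\delta)-\partial_\gamma F(\Gamma)\le0$.
- Adding $\delta$ to both families, at the smaller of the two rates, contributes a nonnegative multiple of $\partial_\gamma F(\Gamma+\delta)-\partial_\gamma F(\Gamma)\le0$.
- The remaining additions contribute at most $\theta|\gamma|$, by (3).

Hence $-\lambda|\gamma|\le-|\gamma|+\theta|\gamma|$. ∎

**Lemma 2.** *Suppose each pair $(x,\gamma)$ in a finite collection is assigned a possibly random ascent from $x$ to a fixed state $x^\gamma$. Suppose that, for all $z$, $a$ and $t$, the expected number of pairs whose ascent is at $z$ after $t$ steps and next applies $a$ is at most $c_t$. Then*
$$\sum_{(x,\gamma)}\pi(x)\{f(x)-f(x^\gamma)\}^2\le\Big(\sum_{t\ge0}\sqrt{c_tR^{-t}}\Big)^2\mathcal E_R(f).$$

*Proof.* Let $\xi_t(x,\gamma)$ be the increment of $f$ at step $t+1$, or zero if the ascent has ended. If the ascent is at $z$ after $t$ steps, then $\pi(x)\le R^{-t}\pi(z)$. Therefore
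$$\sum_{(x,\gamma)}\pi(x)\,\mathbb E[\xi_t(x,\gamma)^2]\le c_tR^{-t}\,\mathcal E_R(f).$$
Apply Minkowski's inequality to $f(x^\gamma)-f(x)=\sum_t\xi_t(x,\gamma)$. ∎

## B A Schedule for Connected Words

Let $u=a_1\cdots a_k$ be a word whose set of letters is $\simeq$-connected. Choose a chain $s_1\to\cdots\to s_H$, called the *spine*. We use the following recursive procedure.

> **Call$(i)$.** While some unexecuted position $j$ satisfies $j\to i$, run Call$(j)$ for the smallest such $j$. Then execute $i$.

Let $e_1,e_2,\dots$ be the positions in order of execution. The *schedule* has two phases.

> **Phase 1.** Run Call$(s_1),\dots,$ Call$(s_H)$ in turn.
>
> **Phase 2.** For $r=1,2,\dots$, as long as $e_r$ exists: while some unexecuted $i$ has $a_i\simeq a_{e_r}$, run Call$(i)$ for the smallest such $i$.

Recursive calls go to smaller positions, so no position is called twice. By connectedness, every position is executed. A position $i$ is executed only after all $j$ with $j\to i$. Thus the schedule is a reordering of $u$.

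Give every called position except $s_1$ a *parent*. The parent in a recursive call is the caller. The parent of $s_r$ is $s_{r-1}$. The parent in a call made directly by Phase 2 is $e_r$, and we refer to this edge as a *Phase 2 edge*. Phase 2 edges join $\simeq$-related letters, and all other edges join $\sim$-related letters.

For $0\le t<k$, the *snapshot at time $t$* is the state of the procedure just before its $(t+1)$-th execution. The positions that have been called but not executed form the *stack*. Read from the most recent call, the stack is a chain that starts at $e_{t+1}$. Let $d\ge1$ be its length. The $t+d$ called positions form a tree under the parent relation.

The *record* of the snapshot is a string over three symbols. In order of occurrence, write $\mathsf C$ for each call after the first, $\mathsf E$ for each execution, and $\mathsf A$ for each new value of $r$ in Phase 2, including $r=1$.

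**Lemma 3.** *The record has length at most $3t+d-1$. With nodes numbered in order of calling, it determines the phase, the tree, its Phase 2 edges, the called part of the spine, the stack and the order of execution. For fixed $t$, at most $3^n$ records have length at most $n$.*

*Proof.* The symbols $\mathsf C$, $\mathsf E$ and $\mathsf A$ occur $t+d-1$ times, $t$ times and at most $t$ times, respectively.

Replay the record, starting with one node on the stack. The symbol $\mathsf E$ pops and executes the top node. The symbol $\mathsf C$ pushes a new node, whose parent is the top node if the stack is nonempty. If the stack is empty and no $\mathsf A$ has occurred, the new node is the next spine node. If the stack is empty and $\mathsf A$ has occurred $r\ge1$ times, the parent is $e_r$.

For the count, pad the record with $\mathsf E$'s to length $n$. The original is the part before the $(t+1)$-th $\mathsf E$, or the whole string if there is none. ∎

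## C Proofs

### C.1 Proof of Theorem 1

Take $\simeq$ to be $\approx$, and put $\rho=81D^2/R\le1/2$.

*Step 1: each basin is a polymer model.* Fix a mode $m$. Let the polymers be the nonempty words $\gamma$ whose letters are $\approx$-connected and which are the complete steepest ascent from $m\gamma^{-1}$. We claim that $\Gamma\mapsto x_\Gamma$ is a bijection from families onto $\mathcal X_m$.

Let $u_1,\dots,u_n$ be words, possibly empty, such that letters of different words are never $\approx$-related. Put $y_i=mu_i^{-1}$ and $y=m\prod_iu_i^{-1}$. Any move $a$ is $\sim$-related to letters of at most one $u_i$.

- If $a$ is related to a letter of $u_i$, then $g_a(y)=g_a(y_i)$, and $g_a(y_j)=g_a(m)<R$ for $j\ne i$.
- If $a$ is related to no letter of any $u_i$, then all these scores equal $g_a(m)<R$.

So the steep moves at $y$ are the disjoint union of those at $y_1,\dots,y_n$, with the same scores.

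Suppose each $u_i$ is the steepest ascent from $y_i$. Then the best steep move at $y$, if there is one, is the first letter of some $u_i$. Remove that letter and use induction on the total length. It follows that the steepest ascent from $y$ is an interleaving of the $u_i$ and ends at $m$.

Conversely, suppose the steepest ascent from $y$ is an interleaving of the $u_i$. Its first letter begins some $u_i$, and is therefore the best steep move at $y_i$. The same induction shows that each $u_i$ is the steepest ascent from $y_i$.

Thus splitting the steepest ascent from $x\in\mathcal X_m$ according to the $\approx$-components of its letters gives a family $\Gamma(x)$, and this map is inverse to $\Gamma\mapsto x_\Gamma$.

*Step 2: counting snapshots.* Schedule each polymer using a longest chain as its spine. Consider the snapshot at time $t$, and let $n_2$ be its number of Phase 2 edges. We claim that
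$$(t+d-1)+n_2\le2t.\tag{4}$$

In Phase 1 we have $n_2=0$, and the stack ends at some $s_r$. Appending $s_{r+1},\dots,s_H$ to the stack gives a chain, so maximality of the spine gives $d\le r$. Since $s_1,\dots,s_{r-1}$ have been executed, $r\le t+1$. This proves (4) in Phase 1.

In Phase 2 we have $d\le H$. Each Phase 2 edge leads either to an executed position outside the spine or to the bottom of the stack. Hence $n_2\le t-H+1$, and (4) follows again.

By (4) we have $d\le t+1$. By Lemma 3, the record then has length at most $4t$, so there are at most $81^t$ records. Given the record and the letter at one node, label the tree outward from that node. A Phase 2 edge offers at most $D^2$ choices, and any other edge at most $D$. By (4), there are at most $D^{2t}$ labelings. We draw two conclusions.

1. For each $a$, at most $(81D^2)^t$ words $v$ of length $t$ are such that $va$ begins the schedule of some polymer of some mode.
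2. For fixed $m$ and $b$, we have $\sum_{|\gamma|=k}n_b(\gamma)\le k(81D^2)^{k-1}$.

For the second, use the snapshot at time $k-1$, which contains all $k$ positions, and choose the node carrying $b$. The schedule determines $m\gamma^{-1}$ by (F1), and hence determines $\gamma$.

*Step 3: conclusion.* By the second count, the constant in Lemma 1 satisfies
$$\theta\le\frac{2D^2}{R}\sum_{k\ge1}k^2\rho^{k-1}\le\frac{24D^2}{R}\le\sqrt\rho .$$
For $\gamma\in\Gamma(x)$, put $x^\gamma=x\gamma$. Apply Lemma 1 to $F(\Gamma)=f(x_\Gamma)$ in each basin and average. This gives
$$(1-\sqrt\rho)\sum_m\pi(\mathcal X_m)\,\mathrm{Var}_\pi(f\mid\mathcal X_m)\le\sum_x\sum_{\gamma\in\Gamma(x)}\pi(x)\{f(x)-f(x^\gamma)\}^2.$$

By (F1), the schedule of $\gamma$ is an ascent from $x$ to $x^\gamma$. Suppose it reaches $z$ by a word $v$ of length $t$ and next applies $a$. Then $x=zv^{-1}$, and $\gamma$ is the unique member of $\Gamma(x)$ containing $a$. By the first count, Lemma 2 applies with $c_t=(81D^2)^t$. The right-hand side is therefore at most $(1-\sqrt\rho)^{-2}\mathcal E_R(f)$. Since $\kappa=(1-\sqrt\rho)^3$, the theorem follows. ∎

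### C.2 Proof of Theorem 2

The gap bounds follow from the variance bound and (1). Part (a) is Theorem 1 with one basin. For part (b) we choose the spine at random, so that the letters on the stack need not be counted separately.

Relabel so that $x^*=0$, and identify a state with its set of nonzero coordinates. A *direct ascent* of a set $x$ is an ascent from $x$ that deletes its elements one at a time and ends at $\varnothing$. By Assumption 2, every set has one.

*Step 1: polymers.* Take $\simeq$ to be $\sim$ and $m=\varnothing$. Take one polymer for each nonempty connected set, represented by one of its direct ascents. Families correspond bijectively to states, through their connected components. At most $(4D)^{k-1}$ connected sets of size $k$ contain a given element, as one sees by encoding a depth-first traversal of a spanning tree. Hence
$$\theta\le\frac{2D}R\sum_{k\ge1}k\Big(\frac{4D}R\Big)^{k-1}\le\frac{8D}R\le\frac1{54},$$
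and Lemma 1 gives
$$\frac{53}{54}\,\mathrm{Var}_\pi(f)\le\sum_x\ \sum_{\gamma\text{ component of }x}\pi(x)\{f(x)-f(x\setminus\gamma)\}^2.\tag{5}$$

*Step 2: a random spine.* For a connected set $\gamma$, let $\mathcal S(\gamma)$ be the set of letter sequences that occur along a chain in some direct ascent of $\gamma$. Put
$$W(\gamma)=\sum_{S\in\mathcal S(\gamma)}4^{|S|}.$$
For each $S\in\mathcal S(\gamma)$, fix a direct ascent of $\gamma$ in which $S$ is a chain. Draw $S$ with probability $4^{|S|}/W(\gamma)$, and schedule that ascent with spine $S$. If $\gamma$ is a component of $x$, then by (F1) and (F2) this is an ascent from $x$ to $x\setminus\gamma$.

*Step 3: congestion.* Fix $z$, $a\in z$ and $t$, and let $\beta$ be the component of $z$ containing $a$. Consider a triple $(x,\gamma,S)$ whose schedule is at $z$ after $t$ steps and next deletes $a$. Let $\gamma'$ be the undeleted part of $\gamma$, so that $\beta$ is a component of $\gamma'$.

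First, we claim that
$$W(\gamma)\ge W(\beta).\tag{6}$$
Follow the first $t$ scheduled moves by any direct ascent of $\beta$, and then by a direct ascent of $\gamma'\setminus\beta$. By (F2), the result is a direct ascent of $\gamma$. So $\mathcal S(\beta)\subseteq\mathcal S(\gamma)$, which gives (6).

Next, let $S'$ consist of the $d$ letters on the stack, starting with $a$, followed by the uncalled letters of the spine. It is a chain of undeleted letters starting at $a$, so it lies in $\beta$. The remaining schedule, restricted to $\beta$, is a direct ascent of $\beta$. Hence $S'\in\mathcal S(\beta)$. The spine has at most $t$ executed letters, at most one letter on the stack, and $|S'|-d$ uncalled letters. Thus
$$|S|\le t+1+|S'|-d.\tag{7}$$

Now fix $S'$ and $d$. These determine the letters on the stack. By Lemma 3, there are at most $3^{3t+d-1}$ records. For each record, labeling the tree outward from the stack leaves at most $D^t$ choices for the executed letters. These data determine the triple:

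- $x$ is $z$ together with the executed letters;
- $\gamma$ is the component of $x$ containing $a$;
- $S$ is the called part of the spine followed by the last $|S'|-d$ letters of $S'$.

By (6) and (7), the sum of $4^{|S|}/W(\gamma)$ over all such triples is at most
$$\sum_{S'\in\mathcal S(\beta)}\ \sum_{d\ge1}3^{3t+d-1}D^t\,\frac{4^{t+1+|S'|-d}}{W(\beta)}=(108D)^t\sum_{d\ge1}\Big(\frac34\Big)^{d-1}=4(108D)^t.$$

So Lemma 2 applies with $c_tR^{-t}\le4^{1-t}$, and the right-hand side of (5) is at most $16\,\mathcal E_R(f)$. Since $16\cdot54/53<17$, part (b) follows. ∎

### C.3 Proof of Theorem 3

Let $\bar f$ be the conditional expectation of $f$ given the basin, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Theorem 1 says that $\kappa\|f-\bar f\|^2\le\mathcal E_R(f)$. The subspace $\{\bar f=0\}$ has codimension $M$. The bounds on $\lambda_{M+1}$ now follow from (1) and the min–max principle.

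On functions that are constant on basins, the Dirichlet forms of $P$ and $\bar P$ agree. Hence $\lambda_k(P)\le\lambda_k(\bar P)$.

For the other direction, put $\lambda=\lambda_k(P)$ and $\eta=p\lambda/\kappa$. If $\eta>1/2$, then $\lambda_k(\bar P)\le2\le4\eta$. Otherwise, let $f$ be a unit vector in the span of the first $k$ eigenfunctions. Then $\|f-\bar f\|^2\le\eta$, so $\|\bar f\|^2\ge1/2$. In particular, $f\mapsto\bar f$ is injective on this span. Since $\mathcal E_P(\cdot)\le2\|\cdot\|^2$, we also have
$$\mathcal E_P(\bar f)\le2\mathcal E_P(f)+2\mathcal E_P(f-\bar f)\le2\lambda+4\eta\le6\eta.$$
The min–max principle gives $\lambda_k(\bar P)\le12\eta$. ∎

### C.4 Proof of Theorem 4

*(a)* We use the following theorem of Sly and Sun (2014). For $\Delta\ge3$ and fugacity greater than $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, the hard-core partition function on $\Delta$-regular graphs has no fully polynomial randomized approximation scheme unless NP = RP. Take $\Delta=D-1$. Since $1/\lambda_c\ge(\Delta-2)/4$, we have $1/R>\lambda_c$.

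Given a graph with $p$ vertices and maximum degree at most $\Delta$, let
$$\pi(x)\propto R^{-|x|}\,4^{-p\,e(x)},$$
where $e(x)$ counts the edges inside the vertex set $x$. This target is exactly local. Every deletion is steep, so Assumption 2 holds. Its total variation distance from the hard-core measure with fugacity $1/R$ is at most $2^{-p}$.

A sampler as in the statement would therefore sample the hard-core measure on all such graphs in polynomial time, using enumeration when $2^{-p}>\varepsilon/2$. Self-reducibility (Jerrum et al., 1986) would then give the excluded approximation scheme.

*(b)* Let $d$ be large and $q\ge2$. Give $q$ slots to each vertex and each edge of the complete bipartite graph $K_{d,d}$. A state is a set of occupied slots whose occupation numbers satisfy $n_{uv}=n_u+n_v$ on every edge $uv$.

A move consists of a vertex $v$, one slot of $v$, and one slot of each edge at $v$. It fills these $d+1$ slots if all are empty, empties them if all are full, and otherwise does nothing. Thus $p=2dq^{d+1}$. Put
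$$R=q^{d+1},\qquad\pi(x)=Z^{-1}R^{-\sum_vn_v}.$$
Relate two moves if they share a slot. The target is exactly local with $D=(2d+1)q^d$, so $R/D=q/(2d+1)$. Every nonempty state has a steep move, so the empty state is the only mode.

The states with given vertex counts $(n_v)$ have total unnormalized weight
$$q^{-(d+1)\sum_vn_v}\prod_v\binom q{n_v}\prod_{uv}\binom q{n_u+n_v}\le\prod_{uv}\frac1{(n_u+n_v)!}.\tag{8}$$
The left-hand side equals one if all counts are at most one and one side of the graph is empty.

Let $N_1,N_2$ be the total vertex counts on the two sides, and let $f=\mathrm{sign}(N_1-N_2)$. By symmetry $\mathbb E_\pi[f]=0$, so $\mathrm{Var}_\pi(f)\ge2(2^d-1)/Z$. Charge each transition to its endpoint with fewer occupied slots. Since $p/R=2d$, this gives
$$p\,\mathcal E_P(f)\le2d\,\pi(|N_1-N_2|\le1).$$

Suppose $|N_1-N_2|\le1$, and let $k=N_1\wedge N_2$. There are at most $(2d+1)^{2k+1}$ such count vectors. Let $j$ be the number of occupied vertices on the second side. Summing over the edges at these vertices gives
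$$\sum(n_u+n_v-1)=jN_1+d(N_2-j)\ge k(k\wedge d).$$
As $n!\ge2^{n-1}$, the weight (8) is at most $2^{-k(k\wedge d)}$. Therefore, uniformly in $q$,
$$Z\,\pi(|N_1-N_2|\le1)\le\sum_{k\ge0}(2d+1)^{2k+1}\,2^{-k(k\wedge d)}=2^{O(\log^2d)}.$$
Hence $p\,\mathrm{Gap}(P)\le2^{-d+O(\log^2d)}$. Choose $d$ so that this is at most $\varepsilon$, and then take $q\ge C(2d+1)$. ∎

### C.5 Proof of Proposition 1

Constants below depend only on $K$ and $B$. For $i\notin x$, block inversion gives
$$\log r_i(x)=\log c-\tfrac12\log s+\frac{u^2}{2s},$$
where
$$s=A_{ii}-A_{ix}A_x^{-1}A_{xi},\qquad u=z_i-A_{ix}A_x^{-1}z_x.$$
We have $1\le s\le K$, because $1/s$ is a diagonal entry of $A_{x\cup\{i\}}^{-1}$. For $i\in x$, we have $r_i(x)=1/r_i(x\setminus\{i\})$.

Expand
$$A_{ix}A_x^{-1}=\sum_{n\ge0}v_n,\qquad v_n=K^{-1}A_{ix}(I-A_x/K)^n.$$
The row vector $v_n$ has Euclidean norm at most $(1-1/K)^n$. It is supported within distance $(n+1)B$ of $i$, and it depends only on the coordinates of $x$ within that distance. Its contribution to $s$ is at most $K(1-1/K)^n$ in absolute value. Its contribution to $u$ is at most $\{2(n+1)B+1\}^{1/2}(1-1/K)^n\|z\|_\infty$.

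Consequently $|u|\le C_1\|z\|_\infty$. Moreover, if $x$ and $x'$ agree within distance $\ell$ of $i$, then
$$|\log r_i(x)-\log r_i(x')|\le\epsilon_\ell:=C_2(1+\|z\|_\infty^2)\,e^{-\ell/C_2}.$$

Choose an integer $\ell\le C_3\log(2+\|z\|_\infty)$ with $2\sum_{n\ge\ell}\epsilon_n\le1$. Set $i\sim j$ if $|i-j|\le\ell$. Let $g_i(x)$ be the minimum of $r_i(x')$ over all $x'$ that agree with $x$ within distance $\ell$ of $i$. Then $r_i/e\le g_i\le r_i$, unrelated flips do not change $g_i$, and $\sum_{j\not\sim i}J_{ij}\le1$. So Assumption 1 holds with $D=2\ell+1$. ∎
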